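# A Doob-type theorem for credible bounds: at prior-almost every density, valid coverage forces a nearly parametric rate

Claude

*Autonomous unpublished manuscript*

Let the observations be i.i.d., and fix any prior on densities and any real functional. We prove a dichotomy at prior-almost every density. Either at least one end of the equal-tailed credible interval fails to be an asymptotically valid confidence bound, or the posterior of the functional contracts at rate $n^{-\beta}$ for every $\beta<1/2$. Hence the two credible bounds for a density at a point can be uniformly valid over an open $C^s$ ball of positive densities only if the prior gives that ball probability zero. For functionals with a continuous prior law, we also give an asymptotically sharp information inequality for the size of the error.

*Keywords:* credible interval; Doob's theorem; frequentist coverage; martingale; mutual information; rate of convergence

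## 1. Introduction

Doob (1949) showed that posterior distributions are consistent at prior-almost every value of an identifiable parameter. Lijoi, Prünster and Walker (2004) treated priors on densities, and argued that statements of this kind deserve study in their own right. Such statements need no conditions on the prior, and they concern the densities that the prior regards as typical. Here we ask the corresponding question about uncertainty: at prior-almost every density, are credible bounds asymptotically confidence bounds?

Some notation is needed. Let $\lambda$ be a σ-finite measure on a Polish space $\mathbb X$, and let $\mathbb F$ be the set of densities with respect to $\lambda$. It carries the Hellinger distance, $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2\,\mathrm d\lambda$, and its Borel σ-field. Versions are chosen so that $f(x)$ is jointly measurable. Under $P_g$ the observations $X_1,X_2,\ldots$ are i.i.d. with density $g$. Given a prior $\Pi$ on $\mathbb F$, let $P$ be the joint law of $\tilde g\sim\Pi$ and of observations drawn from $P_{\tilde g}$. Put $\sigma_n=\sigma(X_1,\ldots,X_n)$.

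The posterior $\Pi_n$ is given by Bayes' formula, with $\Pi_n=\Pi$ if the denominator is zero or infinite. Thus $\Pi_n\ll\Pi$, and $\Pi_n$ is symmetric in the observations. Doob's theorem, in the form of Theorem 1 of Lijoi *et al.* (2004), says that for every Borel set $A$
$$\Pi_n(A)\to\mathbb I_A(\tilde g)\quad\text{a.s.}[P].\tag{1}$$

Let $\psi:\mathbb F\to\mathbb R$ be measurable and write $\tilde\psi=\psi(\tilde g)$. Denote the posterior law of $\psi$ by $\mu_n$, its distribution function by $F_n$, and its quantiles by $q_n(u)=\inf\{t:F_n(t)\ge u\}$. For $0<\alpha\le1/2$, the two ends of the credible interval $[q_n(\alpha),q_n(1-\alpha)]$ have error probabilities
$$e_n^-(g)=P_g\{\psi(g)<q_n(\alpha)\},\qquad e_n^+(g)=P_g\{\psi(g)>q_n(1-\alpha)\}.$$
Put $e_n=\max(e_n^-,e_n^+)$ and $e=\limsup_n e_n$. We call the credible bounds *valid at $g$* if $e(g)\le\alpha$, so conservative bounds count as valid. We say that the posterior *contracts at rate $n^{-\beta}$ at $g$* if
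$$\Pi_n\{f:|\psi(f)-\psi(g)|>n^{-\beta}\}\to0\quad\text{a.s.}[P_g].\tag{2}$$

The prior averages of $e_n^\pm$ never exceed $\alpha$, so one might hope for validity almost everywhere. In regular problems this follows from Bernstein–von Mises theorems; see Castillo and Rousseau (2015) for smooth functionals. On the other hand, Cox (1993) and Freedman (1999) found that credible balls for Gaussian priors in Gaussian models can have poor coverage at prior-almost every parameter. In the conjugate Gaussian setting, Knapik *et al.* (2011) analysed intervals for linear functionals and showed that a prior rougher than the truth restores coverage. Enlarging the credible set is another remedy (Szabó *et al.* 2015; Kleijn 2021). Fortini and Petrone (2024) ask how the speed at which a predictive rule learns is related to the coverage of its intervals.

These negative results rest on Gaussian calculations, and they leave open whether some other prior could avoid the difficulty. For the credible bounds defined above, we show that no fixed prior can. Apart from a prior null set, validity at $g$ implies (2) for every $\beta<1/2$. No assumption is made on the support or entropy of the prior, on the smoothness of the functional, or on the shape of the posterior. In particular, the posterior need not be asymptotically normal. The result may be viewed as an asymptotic counterpart of the fact that Bayes estimates are unbiased only in degenerate cases (Bickel and Blackwell 1967).

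The obstruction is specifically Bayesian. Undersmoothed kernel estimators, for instance, give valid confidence bounds for a smooth density at a point, at rates polynomially slower than $n^{-1/2}$.

Section 2 proves the main theorem and its consequence for smoothness classes. Section 3 applies it to priors from the three families considered by Lijoi *et al.* (2004), and shows that two natural strengthenings are false. Section 4 measures the size of the error, and Section 5 concludes.

## 2. Validity and the rate of contraction

**Theorem 1.** *Let $0<\alpha\le1/2$ and $0<\beta<1/2$. There is $\eta\in(0,\alpha/2]$, depending only on $\alpha$ and $\beta$, with the following property. For every prior $\Pi$ on $\mathbb F$, every measurable $\psi$ and $\Pi$-almost every $g$, either $e(g)>\alpha+\eta$ or the posterior contracts at rate $n^{-\beta}$ at $g$.*

*In particular, at $\Pi$-almost every $g$ where the credible bounds are valid, (2) holds for all $\beta<1/2$.*

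Three standard facts are used. The first is due to Hoeffding (1948); see also Dembo *et al.* (2001). It is the source of the exponent $1/2$.

**Lemma 1.** *If $Y$ is a square-integrable symmetric function of i.i.d. variables $X_1,\ldots,X_m$ and $n\le m$, then $\operatorname{var}\mathrm E(Y\mid X_1,\ldots,X_n)\le(n/m)\operatorname{var}Y$.*

*Proof.* By Hoeffding's decomposition the two variances are $\sum_{k\ge1}\binom nk\delta_k$ and $\sum_{k\ge1}\binom mk\delta_k$, with $\delta_k\ge0$. Moreover $\binom nk\le\frac nm\binom mk$. □

The second combines (1) with an argument of Blackwell and Dubins (1962). It applies equally along a subsequence of sample sizes.

**Lemma 2.** *Let $Y_n$ be uniformly bounded, with $\limsup Y_n\le c$ a.s. on $\{\tilde g\in A\}$. Then $\limsup\mathrm E(Y_n\mid\sigma_n)\le c$ a.s. on that event.*

*Proof.* By martingale convergence, $\limsup\mathrm E(Y_n\mid\sigma_n)\le\mathrm E(\sup_{k\ge N}Y_k\mid\sigma_\infty)$ for each $N$. Let $N\to\infty$. By (1), the event $\{\tilde g\in A\}$ belongs to $\sigma_\infty$ up to a null set. □

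**Lemma 3.** *If $\xi_j$ are uniformly bounded and $|\mathrm E\xi_i\xi_j|\le C\rho^{|i-j|}$ for some $\rho<1$, then $k^{-1}\sum_{j<k}\xi_j\to0$ a.s.*

*Proof.* The average has second moment $O(1/k)$, so it tends to zero a.s. along the squares. Boundedness fills the gaps. □

The idea of the proof is to cut the posterior into $L$ intervals of equal probability and then multiply the sample size by a constant times $L^2$. Validity forces the new posterior to select one of the intervals, usually the correct one. A majority vote among $k$ successive selections then locates $\tilde\psi$ to within roughly $L^{-k}$.

**Proof of Theorem 1.**

*Step 1: constants and atoms.* Choose $\varepsilon>0$, $\theta$ and $\beta'$ with $2\beta<2\beta'<\theta<1-2\varepsilon$. Take an integer $K\ge8/(\alpha^2\varepsilon)$, and then an integer $L\ge2$ with $4L^{-\theta}(KL)^{2\beta'}<1$. Put
$$M=(KL)^2,\qquad\eta=\frac1{2KL},\qquad a=\alpha-\eta.$$
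Then $a\ge\alpha/2$, $a+2\eta<1$, and
$$La^{-2}(2\eta+M^{-1/2})\le\varepsilon,\qquad4L^{-\theta}M^{\beta'}<1.\tag{3}$$

Let $D$ be the set of $g$ for which $\psi(g)$ is not an atom of $\mu_0$. Applying (1) to each of the countably many atoms gives (2) at almost every $g\notin D$.

If $\Pi(D)>0$, let primes refer to the prior $\Pi(\cdot\mid D)$. For almost every $g\in D$, the total variation distance between $\Pi_n$ and $\Pi_n'$ is at most $\Pi_n(D^c)$, which tends to zero a.s.$[P_g]$. So (2) holds for both posteriors or for neither, and eventually
$$q_n'(a)\le q_n(\alpha),\qquad q_n(1-\alpha)\le q_n'(1-a).$$
The upper limit of the error probabilities for the new prior at level $a$ is therefore at most $e(g)$.

We may thus assume that $\mu_0$, and hence every $\mu_n$, has no atoms. From now on $e_n^\pm$ and $e$ refer to level $a$. We must prove (2) almost everywhere on
$$A=\{g:e(g)\le a+2\eta\}.$$

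*Step 2: the next posterior selects one cell.* Write $n_j=M^j$, $\mathcal G_j=\sigma_{n_j}$ and $\nu_j=\mu_{n_j}$. The points $z_{ji}=q_{n_j}(i/L)$, $1\le i<L$, cut the line into $L$ intervals of $\nu_j$-probability $1/L$. We call them cells, and assign each cut point to the cell on its left. Let $W_j$ be the cell whose $\nu_{j+1}$-probability exceeds $1/2$, with $W_j=\varnothing$ if there is none. Put
$$t_{ji}=\nu_{j+1}(-\infty,z_{ji}],\qquad w_j=\sum_{i=1}^{L-1}\min(t_{ji},1-t_{ji}).$$
Set $t_{j0}=0$ and $t_{jL}=1$, and take the first $i$ with $t_{ji}>1/2$. The complement of the $i$th cell has $\nu_{j+1}$-probability $t_{j,i-1}+1-t_{ji}\le w_j$. Hence
$$\nu_{j+1}(W_j^c)\le w_j\quad\text{whenever }w_j<1/2.\tag{4}$$

Let $J_j=\mathbb I\{\tilde\psi>q_{n_j}(1-a)\}$. We evaluate the product $(J_{j+1}-a)\mathbb I\{\tilde\psi>z_{ji}\}$ in two ways. Conditioning on the data, and writing $t=t_{ji}$, gives
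$$\mathrm E\big[(J_{j+1}-a)\mathbb I\{\tilde\psi>z_{ji}\}\mid\mathcal G_{j+1}\big]=\min(a,1-t)-a(1-t)\ge a\min(t,1-t).$$
If instead we condition on $\tilde g$ and $\mathcal G_j$, the indicator is known. Define $R_j$ by
$$\mathrm E(J_{j+1}\mid\tilde g,\mathcal G_j)=e^+_{n_{j+1}}(\tilde g)+R_j.$$
Taking expectations given $\mathcal G_j$ in both evaluations and summing over $i$ yields
$$a\,\mathrm E(w_j\mid\mathcal G_j)\le L\,\mathrm E\big[\{e^+_{n_{j+1}}(\tilde g)-a\}_++|R_j|\ \big|\ \mathcal G_j\big].\tag{5}$$

Given $\tilde g$, the variable $J_{j+1}$ is a symmetric function of $Mn_j$ observations. Lemma 1 therefore gives $\mathrm E(|R_j|\mid\tilde g)\le M^{-1/2}$. It follows that $\mathrm E(|R_j|\mid\mathcal G_j)\le M^{-1/2}+\xi_j$, where
$$\xi_j=\mathrm E\big[\,|R_j|-\mathrm E(|R_j|\mid\tilde g)\ \big|\ \mathcal G_j\big].$$
Given $\tilde g$, the variable $|R_j|$ is itself symmetric in the first $n_j$ observations. For $i<j$, Lemma 1 gives
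$$|\mathrm E\xi_i\xi_j|=\big|\mathrm E\big[\xi_i\{\mathrm E(|R_j|\mid\tilde g,\mathcal G_i)-\mathrm E(|R_j|\mid\tilde g)\}\big]\big|\le M^{-(j-i)/2}.$$
By Lemma 3 the averages of the $\xi_j$ tend to zero. Apply Lemma 2 to the first term on the right of (5), and use (3). We obtain
$$\limsup_k\frac1k\sum_{j<k}\mathrm E(w_j\mid\mathcal G_j)\le a\varepsilon\quad\text{a.s. on }\{\tilde g\in A\}.\tag{6}$$

*Step 3: the selected cell is usually correct.* Fix an integer $r\ge1$. Let $\Gamma_j$ be the event that $\nu_l(W_j^c)\ge a$ for some $l\in\{j+1,\ldots,j+r\}$. The sequence $\nu_l(W_j^c)$, $l\ge j+1$, is a non-negative martingale. The maximal inequality and (4) give
$$P(\Gamma_j\mid\mathcal G_{j+1})\le w_j/a,$$
the bound being trivial when $w_j\ge a$. Since $\Gamma_j\in\mathcal G_{j+r}$, the variables $\mathbb I_{\Gamma_j}-P(\Gamma_j\mid\mathcal G_j)$ are uncorrelated at lags of at least $r$. By Lemma 3 and (6), the set of $j$ for which $\Gamma_j$ occurs has upper density at most $\varepsilon$, a.s. on $\{\tilde g\in A\}$.

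Suppose that $\Gamma_j$ does not occur but $\tilde\psi\notin W_j$. Then $W_j$ contains both $q_{n_l}(a)$ and $q_{n_l}(1-a)$ for $j<l\le j+r$. So the credible interval misses $\tilde\psi$ on the same side at all of these $r$ times. We show that such runs are rare.

Fix $g\in A$, work under $P_g$, and choose $c\in(a+2\eta,1)$. For large $l$ we have $\mathrm E_gJ_l\le c$. By Lemma 1, $|\operatorname{cov}_g(J_i,J_l)|\le M^{-|i-l|/2}$. Put $S_j=\prod_{l=j+1}^{j+r}J_l$. Chebyshev's inequality for $\sum_{l=j+1}^{j+r}J_l$ gives $\mathrm E_gS_j\le C/r$ for large $j$, where $C$ depends only on $c$ and $M$.

The variable $\mathrm E_g(S_j\mid\mathcal G_{j+1})$ is symmetric in the first $n_{j+1}$ observations. Lemma 1 therefore also gives
$$|\operatorname{cov}_g(S_i,S_j)|\le M^{-(j+1-i-r)/2}\qquad(i+r\le j+1).$$
By Lemma 3, the set $\{j:S_j=1\}$ has upper density at most $C/r$ a.s. The same argument applies to errors of the lower bound. Hence $\{j:\tilde\psi\notin W_j\}$ has upper density at most $\varepsilon+2C/r$.

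Put $N_k(x)=\#\{j<k:x\in W_j\}$. Letting $r\to\infty$, we conclude that
$$\liminf_kN_k(\tilde\psi)/k\ge1-\varepsilon\quad\text{a.s. on }\{\tilde g\in A\}.\tag{7}$$

*Step 4: a majority vote.* Fix $x\in\mathbb R$. The $\nu_{j+1}$-probability of the cell containing $x$ has conditional mean $1/L$ given $\mathcal G_j$. By Markov's inequality, $P(x\in W_j\mid\mathcal G_j)\le2/L$. Since $\{x\in W_j\}\in\mathcal G_{j+1}$, a union bound over subsets of $\{0,\ldots,k-1\}$ gives
$$P\{N_k(x)\ge\theta k\}\le2^k(2/L)^{\theta k}\le(4L^{-\theta})^k.$$
Let $V_k=\{x:N_k(x)\ge\theta k\}$. As in Pratt (1961), integration over $x$ turns this into a bound on expected length. By (3), Markov's inequality and the Borel–Cantelli lemma, almost surely, for every positive integer $R$,
$$\operatorname{Leb}(V_k\cap[-R,R])\le M^{-\beta'k}\quad\text{for all large }k.\tag{8}$$

The function $N_k$ is a left-continuous step function, so it attains its maximum at a rational number. Let $T_k$ be the first such number in a fixed enumeration. It is $\mathcal G_k$-measurable.

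On $\{\tilde g\in A\}$, (7) shows that eventually $N_k(T_k)\ge N_k(\tilde\psi)\ge(1+\theta)k/2$. At least $\theta k$ of the intervals $W_0,\ldots,W_{k-1}$ then contain both $T_k$ and $\tilde\psi$. The whole segment between these two points therefore lies in $V_k$. Taking $R>|\tilde\psi|+1$ in (8) gives $|T_k-\tilde\psi|\le M^{-\beta'k}$ for all large $k$.

*Step 5: return to the posterior.* Put $\hat\psi_n=T_k$ for $n_k\le n<n_{k+1}$. This estimator is $\sigma_n$-measurable, and $|\hat\psi_n-\tilde\psi|\le n^{-\beta}/2$ eventually, a.s. on $\{\tilde g\in A\}$. Lemma 2, applied to $Y_n=\mathbb I\{|\hat\psi_n-\tilde\psi|>n^{-\beta}/2\}$, gives
$$\Pi_n\{f:|\psi(f)-\hat\psi_n|>n^{-\beta}/2\}\to0$$
a.s. on the same event. The triangle inequality and Fubini's theorem yield (2) for almost every $g\in A$. □

The last step, which passes a rate from an estimator to the posterior, is in the spirit of the version of Doob's theorem in Ritov *et al.* (2014).

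Theorem 1 also has a consequence in which no exceptional null set appears. Let $\mathbb M\subset\mathbb F$ carry a Polish topology at least as fine as the Hellinger topology, and let $\psi$ be continuous on $\mathbb M$. Call $\psi$ *$\beta$-irregular on $\mathbb M$* if every $g\in\mathbb M$ is the limit in $\mathbb M$ of a sequence $g_n$ with
$$nH^2(g_n,g)\to0,\qquad n^\beta|\psi(g_n)-\psi(g)|\to\infty.\tag{9}$$

**Theorem 2.** *Let $\psi$ be $\beta$-irregular on $\mathbb M$ for some $\beta\in(0,1/2)$, and let $\eta$ be as in Theorem 1. Let $\Pi$ be any prior on $\mathbb F$.*

*(a) If $\Pi(\mathbb M)>0$, then $\limsup_n\sup_{g\in\mathcal K}e_n(g)>\alpha+\eta$ for some compact $\mathcal K\subset\mathbb M$.*

*(b) If $\Pi$ charges every non-empty open subset of $\mathbb M$, then $e(g)>\alpha+\eta$ on a dense subset of $\mathbb M$.*

*Proof.* We begin with a two-point argument of the kind used by Low (1997). Suppose that (2) holds at $g\in\mathbb M$, and take $g_n$ from (9). Both credible bounds lie within $n^{-\beta}$ of $\psi(g)$ with $P_g$-probability tending to one. The same is true under $P_{g_n}$, because the total variation distance between the two laws of the sample is at most $n^{1/2}H(g_n,g)$. Therefore
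$$e_n(g_n)\to1.\tag{10}$$

(a) By Theorem 1, some $g\in\mathbb M$ satisfies either $e(g)>\alpha+\eta$ or (2). Take $\mathcal K=\{g\}$ in the first case and $\mathcal K=\{g,g_1,g_2,\ldots\}$ in the second.

(b) Suppose that $e\le\alpha+\eta$ on a non-empty open set $O$. By Theorem 1 and the support assumption, (2) holds on a dense subset of $O$. Each $e_n$ is lower semicontinuous on $\mathbb M$, by the continuity of $\psi$, the total variation bound and Fatou's lemma. So the sets
$$O_N=\{g\in O:e_n(g)>1-1/N\text{ for some }n\ge N\}$$
are open, and by (10) they are dense in $O$. Baire's theorem gives $g\in O$ with $e(g)=1$, a contradiction. □

For example, let $s\ge0$ be an integer, and let $\mathbb M$ be a relatively open set of strictly positive densities in $C^s[0,1]$. Let $\psi(g)=g(x_0)$ on $\mathbb M$, where $0<x_0<1$. Choose a smooth, compactly supported $\chi$ with $\int\chi=0$ and $\chi(0)=1$. For large $n$ put
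$$g_n=g+h^{s+1}\chi\{(\cdot-x_0)/h\},\qquad h=n^{-2/(4s+5)}.$$
Then $g_n\to g$ in $C^s$ and $H^2(g_n,g)=O(h^{2s+3})$. So (9) holds for $(2s+2)/(4s+5)<\beta<1/2$. Thus *the credible bounds of a fixed prior can be asymptotically valid uniformly over $\mathbb M$ only if $\Pi(\mathbb M)=0$.* Undersmoothing priors give the smoothness class probability zero, and this feature cannot be avoided.

## 3. Illustrative examples

To apply Theorem 1 to a given prior, one only has to rule out (2). A coupling of the prior with itself is enough, and no analysis of the posterior is required.

**Lemma 4.** *Let $0<\beta<1/2$. Suppose that there are integers $n_k\to\infty$ and pairs $(g_k,g_k')$ of random densities, both with law $\Pi$, such that*
$$n_kH^2(g_k,g_k')\to0,\qquad n_k^\beta|\psi(g_k)-\psi(g_k')|\to\infty$$
*in probability. Then, for each $\alpha\in(0,1/2]$, we have $e(g)>\alpha+\eta(\alpha,\beta)$ at $\Pi$-almost every $g$.*

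*Proof.* Let $C$ be the set where (2) holds, and put $\pi_n(g)=P_g\{|q_n(1/2)-\psi(g)|\le n^{-\beta}\}$. Then $\pi_n\to1$ on $C$. Whenever $|\psi(g)-\psi(g')|>2n^{-\beta}$,
$$\pi_n(g)+\pi_n(g')\le1+n^{1/2}H(g,g').$$
Hence the probability that both $g_k$ and $g_k'$ lie in $C$ tends to zero. On the other hand, approximating $\mathbb I_C$ in $L_1(\Pi)$ by bounded Lipschitz functions shows that $\mathrm E|\mathbb I_C(g_k)-\mathbb I_C(g_k')|\to0$. So $\Pi(C)=0$, and Theorem 1 applies. □

In Sections 3.1–3.3 we verify these hypotheses. In each case the credible bounds are therefore invalid at prior-almost every density, whatever level is chosen. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1. Mixture models

Let $f(x)=\sum_ip_i\varphi(x-Y_i)$, where the $Y_i$ are i.i.d. uniform on $[0,1]$ and independent of the weights. Assume that, for some $s>1$, $i^sp_i$ converges a.s. to a finite positive limit. This holds for the ranked weights of a Pitman–Yor process with discount $1/s$ (Pitman and Yor 1997). Let $\psi$ be the mass that the mixing distribution gives to $[0,y]$, where $0<y<1$.

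Let $i_k$ be the first index with $|Y_i-y|<1/k$, and replace $Y_{i_k}$ by $2y-Y_{i_k}$. For large $k$ this preserves the prior, and it changes $\psi$ by $\pm p_{i_k}$. Since $i_k/k$ has an exponential limit law, both $k^sp_{i_k}$ and its reciprocal are bounded in probability. Also,
$$H^2(f,f')\le\int\frac{(f-f')^2}{f}\le\frac{4p_{i_k}^2}{k^2}\int\frac{\sup_{u\in[0,1]}\varphi'(x-u)^2}{\inf_{u\in[0,1]}\varphi(x-u)}\,\mathrm dx=O_P(k^{-2s-2}).$$
Lemma 4 applies with $n_k=\lceil k^{2s+1}\rceil$ and $s/(2s+1)<\beta<1/2$.

### 3.2. Pólya trees

Consider a dyadic Pólya tree on $[0,1]$ whose splitting variables at level $m$ have the $\mathrm{beta}(a_m,a_m)$ law. Assume that $\sum1/a_m<\infty$, so that a density exists (Kraft 1964), and that $a_m\le\mathrm e^{cm}$ for some $c$. Both $a_m=m^2$ and $a_m=8^m$ qualify.

Let $Y_m$ be the conditional probability of the level-$m$ interval containing $x_0$, given its parent. The density at $x_0$ is $\psi=\prod_m2Y_m$. It is a.s. finite and positive, since $\log(2Y_m)$ has summable means and variances.

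Replace $Y_k$ by $1-Y_k$. This preserves the prior and changes $\psi$ by $\psi|1-2Y_k|/Y_k$ in absolute value. Since $a_k^{1/2}(2Y_k-1)$ has a non-degenerate normal limit, the change is of exact order $a_k^{-1/2}$ in probability. The parent interval has expected mass $2^{1-k}$, so
$$\mathrm EH^2(f,f')\le2^{2-k}\,\mathrm E(2Y_k-1)^2\le2^{1-k}/a_k.$$
Take $n_k=\lceil2^{k/2}a_k\rceil$. Then $n_k^\beta a_k^{-1/2}\ge2^{\beta k/2}\mathrm e^{-ck(1/2-\beta)}$, which tends to infinity when $\beta$ is close enough to $1/2$.

### 3.3. Infinite-dimensional exponential families

Let $\phi_j$, $j\ge1$, be the orthonormal Legendre polynomials on $[0,1]$. Let $f\propto\mathrm e^{S}$, where $S=\sum_j\tau_j\zeta_j\phi_j$ and the $\zeta_j$ are independent standard normal variables. Assume that $\sum\tau_j\|\phi_j\|_\infty<\infty$ and that $\tau_j\ge cj^{-s}$ for some $c,s>0$. Take $\psi(f)=f(x_0)$.

Subtract from $\{1-(x-x_0)^2\}^k$ its mean over $[0,1]$, and call the result $v_k=\sum_{j=1}^{2k}c_j\phi_j$. Then $v_k(x_0)\to1$ and $\|v_k\|_2=O(k^{-1/4})$. Put $d_k=(\sum_jc_j^2/\tau_j^2)^{-1/2}$. The lower bound on $\tau_j$ gives $d_k\ge c'k^{-s}$. The Cauchy–Schwarz inequality, applied to $v_k(x_0)$, shows that $d_k$ is bounded above.

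Reflect $(\zeta_j)$ in the hyperplane orthogonal to the unit vector $(d_kc_j/\tau_j)_j$. This preserves the prior and replaces $S$ by $S'=S-2\zeta d_kv_k$, where $\zeta$ is standard normal. The supremum norms of $S$ and $S'$ are bounded in probability. Hence
$$H(f,f')=O_P(d_kk^{-1/4}),\qquad\log\psi(f)-\log\psi(f')=d_k\{2\zeta+o_P(1)\}.$$
Take $n_k=\lceil k^{1/4}d_k^{-2}\rceil$. Then $n_k^\beta d_k\ge k^{\beta/4}d_k^{1-2\beta}\to\infty$ when $\beta$ is close enough to $1/2$.

### 3.4. Gaussian sequences

Let each observation be a sequence of independent $N(\vartheta_j,1)$ variables. For $\vartheta\in\ell^2$ these laws are dominated. Give the $\vartheta_j$ independent $N(0,1/\kappa_j)$ priors with $\sum1/\kappa_j<\infty$, and let $\psi=\sum_j\vartheta_j$. Then $\mu_n$ is normal with variance
$$v(n)=\sum_j(n+\kappa_j)^{-1}.$$
Given $\vartheta$, the posterior mean is normal with variance $-nv'(n)$ and bias $-\sum_j\kappa_j\vartheta_j/(n+\kappa_j)$; compare Knapik *et al.* (2011).

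Take $\kappa_j=\mathrm e^j$. Both $v(n)$ and $-nv'(n)$ are asymptotic to $(\log n)/n$. Almost surely $\vartheta_j=O(j^{1/4}\mathrm e^{-j/2})$, so the bias is $O\{(\log n)^{1/4}n^{-1/2}\}$. Thus $e_n^\pm\to\alpha$ almost everywhere, while the posterior spread is of order $(\log n/n)^{1/2}$. Theorem 1 therefore does not extend to $\beta=1/2$.

### 3.5. Two-sided coverage

Theorem 1 needs control of each error separately. Control of their sum is not enough, as the following example shows.

Put $d_1=1/2$ and $d_{i+1}=\exp(-1/d_i)\le d_i/2$. The parameter consists of $\vartheta\sim N(0,1)$ and independent fair signs $s_1,s_2,\ldots$, and
$$\psi=\vartheta+\sum_{i\ge1}d_is_i.$$
An observation is $(Y,U,s_U)$. Here $Y\sim N(\vartheta,1)$, and $U$ is independent of $Y$. It equals $i\ge1$ with probability $d_{i+1}$, and otherwise equals $0$, with $s_0=1$.

Condition on $U_1,\ldots,U_n$, and let $i$ be the first positive index not among them. The probability that $d_{i+1}>n^{-3/4}$ is at most $n^{3/4}\exp(-n^{1/4})$. Outside this event, the signs after $s_i$ contribute at most $2n^{-3/4}$ to $\psi$.

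Let $m_n$ be the posterior mean and put $\Delta=(n+1)^{1/2}d_i$. Up to $o(1)$ in total variation, $(n+1)^{1/2}(\psi-m_n)$ has posterior law $\frac12N(\Delta,1)+\frac12N(-\Delta,1)$ and sampling law $N(s_i\Delta,1)$. These two laws agree on sets symmetric about zero. The credible interval is centred at $m_n$, and its length depends only on $U_1,\ldots,U_n$. Hence $e_n^-+e_n^+\to2\alpha$ at every parameter.

Yet for $n=\lfloor d_{j+1}^{-1/2}\rfloor$, the sign $s_j$ is unobserved with probability tending to one. In that case no interval shorter than $2d_j\sim1/\log n$ has posterior probability above $1/2$. So (2) fails for every $\beta>0$.

## 4. Size of the error

The constant $\eta$ in Theorem 1 is universal but small. A sharp bound is available if the speed of learning is measured by information. Throughout this section $\mu_0$ has no atoms.

The *normal score* of the true value is $Z_n=\Phi^{-1}\{F_n(\tilde\psi)\}$. Under $P$ it is standard normal and independent of $\sigma_n$. Its frequentist mean is the coverage error integrated over all levels:
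$$b_n(g)=\mathrm E_gZ_n=\int_{\mathbb R}\big[\Phi(z)-P_g\{\psi(g)\le q_n(\Phi(z))\}\big]\,\mathrm dz.$$
Put $B_n=\int b_n^2\,\mathrm d\Pi$. This is the fraction of the variance of $Z_n$ that is due to bias.

If the bounds are valid almost everywhere at every level, then $B_n\to0$. Indeed, the integrand has prior mean zero, so validity makes it tend to zero in $L_2(\Pi)$ for each $z$. Its norm is at most $[\Phi(z)\{1-\Phi(z)\}]^{1/2}$, so Minkowski's inequality and dominated convergence apply.

For $n<m$ let $I_{n,m}=\mathrm E\,\mathrm{KL}(\mu_m\,\|\,\mu_n)$, where $\mathrm{KL}$ is the Kullback–Leibler divergence. By the chain rule, $I_N:=I_{0,N}=\sum_{n=1}^NI_{n-1,n}$. This is the mutual information between $\tilde\psi$ and the first $N$ observations.

**Theorem 3.** *Let $\Pi$ be any prior under which $\psi$ has a continuous distribution.*

*(a) For every $n\ge1$, $B_n\ge1-2nI_{n-1,n}$. Consequently, if $I_N\le\{\beta+o(1)\}\log N$, then*
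$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{B_n}n\ge1-2\beta.$$

*(b) For each $\beta\in(0,1/2)$ there are a model, a prior and a functional with $nI_{n-1,n}\to\beta$ and $B_n\to1-2\beta$.*

*(c) Let $M\ge2$ be an integer. If $B_n\to0$ and $\limsup_nI_{n,Mn}\le\frac12\log M$, then there are $\sigma_{Mn}$-measurable variables $c_n$ such that*
$$\mathrm E\,|Z_n-c_n-M^{-1/2}Z_{Mn}|\to0.$$

The information condition in (a) holds, for example, if $\mathrm E\tilde\psi^2<\infty$ and $\mu_N$ has a Lebesgue density bounded by $CN^\beta$. This follows from $I_N\le\mathrm E\,\mathrm{KL}\{\mu_N\,\|\,N(0,1)\}$.

Part (c) says that when information accrues no faster than in a regular parametric model, validity forces a form of normality. On the scale that makes the $n$th posterior standard normal, the posterior after $Mn$ observations is asymptotically $N(c_n,1/M)$.

*Proof.* For $0\le n<m$ we show that
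$$\exp(-I_{n,m})\le\mathrm EZ_nZ_m\le\Big\{B_m+\frac nm(1-B_m)\Big\}^{1/2}.\tag{11}$$
The variable $Z_n$ is a function of $\tilde g$ and the first $n$ observations. So the middle term is at most $\|\mathrm E(Z_m\mid\tilde g,\sigma_n)\|_2$. Lemma 1, applied given $\tilde g$, proves the second inequality.

The first inequality uses the transport calculation of Talagrand (1996), with Jensen's inequality applied as in Rioul (2017). Given $\sigma_m$, we have $Z_n=G(Z_m)$, where $G=\Phi^{-1}\circ F_n\circ q_m\circ\Phi$ is non-decreasing. Gaussian integration by parts gives
$$\mathrm EZ_nZ_m=\mathrm E\int\varphi\,\mathrm dG\ge\mathrm EG'(Z_m)\ge0.\tag{12}$$
We may therefore assume that $I_{n,m}<\infty$.

Since $\mu_m\ll\mu_n$ a.s., the conditional law of $Z_n$ given $\sigma_m$ has a Lebesgue density $p$. Its distribution function takes the value $\Phi(z)$ at $G(z)$. Differentiating gives $p\{G(z)\}G'(z)=\varphi(z)$ for almost every $z$. Hence
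$$\log\frac{p(Z_n)}{\varphi(Z_n)}=-\log G'(Z_m)+\tfrac12(Z_n^2-Z_m^2).$$
The laws with densities $p$ and $\varphi$ are the images of $\mu_m$ and $\mu_n$ under $\Phi^{-1}\circ F_n$. So the left side is integrable, with expectation at most $I_{n,m}$. As $\mathrm EZ_n^2=\mathrm EZ_m^2$,
$$\mathrm E\log G'(Z_m)\ge-I_{n,m}.\tag{13}$$
Jensen's inequality and (12) complete the proof of (11).

(a) Taking $n=m-1$ in (11) gives
$$(1-B_m)/m\le1-\exp(-2I_{m-1,m})\le2I_{m-1,m}.$$
Summing gives $\sum_{m\le N}B_m/m\ge\log N-2I_N$.

(b) In Section 3.4, $B_n=1+nv'(n)/v(n)$ and $I_{n-1,n}=\frac12\log\{v(n-1)/v(n)\}$. Take $\kappa_j=j^{1/(1-2\beta)}$. Comparison with an integral gives $v(t)\sim ct^{-2\beta}$. Since $v$ is convex, $-tv'(t)/v(t)\to2\beta$. Both limits follow.

(c) Put $m=Mn$, $\rho=M^{-1/2}$ and $\Lambda=G'(Z_m)/\rho$. By (11)–(13),
$$\rho\,\mathrm E\Lambda\le\mathrm E\int\varphi\,\mathrm dG\le\rho+o(1),\qquad\mathrm E\log\Lambda\ge-o(1).$$
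Thus the non-negative variable $\Lambda-1-\log\Lambda$ has expectation tending to zero, and $\Lambda\to1$ in probability. The bound on $\mathrm E\Lambda$ then gives $\mathrm E|\Lambda-1|\to0$.

It follows that the singular part of $\mathrm dG$ contributes $o(1)$ to $\mathrm E\int\varphi\,\mathrm dG$. Hence $\mathrm E\int\varphi\,|\mathrm dG-\rho\,\mathrm dz|\to0$. Since $2\Phi(-|z|)\le3\varphi(z)$,
$$\mathrm E|G(Z_m)-G(0)-\rho Z_m|\le3\,\mathrm E\int\varphi\,|\mathrm dG-\rho\,\mathrm dz|\to0.$$
Take $c_n=G(0)$. □

## 5. Discussion

By Doob's theorem, a Bayesian assigns probability one to the consistency of the posterior. By Theorem 1, the same Bayesian assigns probability zero to having valid credible bounds for a quantity that is learned at a rate polynomially slower than $n^{-1/2}$. By Theorem 3, conjugate Gaussian priors already attain the smallest logarithmic average of $B_n$ for their rate of information growth.

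The results concern i.i.d. observations, priors that do not change with $n$, and posterior quantiles used without enlargement. They make no claim about credible balls. Section 3.5 shows that a theorem on total two-sided coverage would need further assumptions. The best value of $\eta(\alpha,\beta)$ remains open.
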